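# Equivalence of Context and Gradient Descent in Modern Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a context on a modern transformer can be reproduced by rank-1 patches to its MLPs. These patches hold for one query token, and they are gradient steps only for a loss built from the prompted model's own activations. We remove both restrictions, at the price of enlarging the network. For every Llama-style or Gemma-style transformer and every context window $n$, we construct a Gemma-style *twin* in which fine-tuning is prompting. One plain gradient step on the next-token loss of a document, applied to all weights, reproduces to any prescribed accuracy the effect of that document as a prompt, on all continuations at once. A single initialization serves all documents, and successive steps compose as prompts do. For a fixed original model, the twin has depth logarithmic in $n$, size nearly linear in $n$, and weights of logarithmic precision. We also prove a rigidity theorem. If the same identity holds exactly throughout a regular parameter space, then the model is exchangeable and Bayesian, and the preconditioner cannot be constant.

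## 1 Introduction

A language model can be given a new text in two ways: it can read the text as a prompt, or it can be trained on it. One account of in-context learning holds that these are the same operation, so that a prompted model behaves as if it had been fine-tuned.

Dherin et al. (2025) gave this account an exact form for one vanilla block. Goldwaser et al. (2025) extended it to deep networks with gating and RMSNorm. Given a context and a query token, they find MLP patches under which the network, without the context, returns the same output.

Two things separate such a patch from fine-tuning. It must be recomputed for every token. It is also a gradient step only for a trace loss $-\operatorname{Tr}(\Delta^\top W)$, in which $\Delta$ is the desired update, found by running the model with its context. Actual fine-tuning uses the next-token loss, never sees the query, and leaves one set of weights for all later inputs. Can it have the same effect as a prompt?

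This paper shows that it can, for every transformer, once the network is suitably rewritten. The contributions are:

- We construct a twin in which ordinary gradient descent on any sequence of documents equals prompting with their concatenation (**Theorem 1**).
- We prove a *gradient controllability* property. Through the logit of the start token, the next-token loss can carry the gradient of any auxiliary function that vanishes at the current weights (**Lemma 1**).
- We deduce that a network without attention, trained online, can reproduce the predictions of a full-attention transformer (**Corollary 1**).
- We show that a regular model satisfying the identity at every parameter value must be exchangeable and Bayesian (**Theorem 2**).

## 2 Background

Much of the literature runs in the opposite direction and builds transformers whose forward pass performs gradient descent on an auxiliary problem (von Oswald et al., 2023; Akyürek et al., 2023). Among methods that turn a prompt into weights, Chen et al. (2024) give an exact conversion for linearized attention. Mazzawi et al. (2025) fit a reusable patch by least squares on sample continuations. Both use activations of the prompted model, and neither trains on the text itself.

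The closest question is that of Zhang, Choshen and Andreas (2025), who ask whether a model can be modified so that one gradient step on a text simulates conditioning on it. Their meta-learned models close part of the gap and degrade when several texts are absorbed. Tandon et al. (2025) likewise meta-learn an initialization for test-time training on the next-token loss. In a small experiment, their attention-free network nearly matches full attention. Both works are empirical. Sun et al. (2024) recover softmax attention as test-time training, but with a nonparametric learner that keeps the data in place of taking gradient steps.

The closest theorems concern the universality of gradient descent. Finn and Levine (2018) show that one step can approximate an arbitrary learning rule, without a polynomial bound on size. Abbe and Sandon (2020) and Abbe et al. (2021) emulate any efficient learner by SGD with polynomial overhead, on a network whose graph and activation are designed for the purpose. We take from them the idea of write-once memory in the weights, which also underlies the data traps of Feng and Tramèr (2024). Here the architecture and loss are the standard ones, every entry of every dense matrix is trained, and a whole document is absorbed in one step.

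We also borrow three standard ideas: an MLP can serve as a key–value store (Sukhbaatar et al., 2019), activations and normalization can perform arithmetic (Akyürek et al., 2023), and rescaling symmetries change the geometry of the loss (Dinh et al., 2017).

## 3 Results: Gradient Updates in Modern Transformers

We state the main theorem, then design an idealized program whose gradient writes the key–value cache into its own parameters. Finally we turn that program into a transformer.

### 3.1 The Gemma Block and Its Twin

Texts are strings over a finite alphabet $\Sigma$. The vocabulary is $\Sigma\cup\{\star\}$ and has size $V$. The start token $\star$ opens every input and has a logit, but never occurs in a text. For $X=x_1\cdots x_m$, the network reads $\star x_1\cdots x_{m-1}$, and position $i$ predicts $x_i$. The next-token loss is

$$\mathcal L_X(\theta)=-\log p_\theta(X)=-\sum_{i=1}^m\log p_\theta(x_i\mid x_{<i}).$$

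In width $d$, RMSNorm with scale $\mathbf m$ is $N_{\mathbf m}(x)=\mathbf m\odot x/\sqrt{\nu+\|x\|^2/d}$, where $\nu>0$ is the usual fixed constant. A *Gemma-style* block applies

$$x\leftarrow x+N_{\mathbf m_2}\big(\mathrm{Attn}(N_{\mathbf m_1}(x))\big),\qquad x\leftarrow x+N_{\mathbf m_4}\big(\mathrm{MLP}(N_{\mathbf m_3}(x))\big),$$

$$\mathrm{MLP}(z)=W_{\rm down}\big(\sigma(W_{\rm gate}z)\odot W_{\rm up}z\big).$$

A *Llama-style* block omits $N_{\mathbf m_2}$ and $N_{\mathbf m_4}$. We take $\sigma(x)=x/(1+e^{-x})$, and treat GELU in a note in Appendix B.

Attention is causal multi-head softmax attention. Queries and keys at position $i$ are multiplied by $R^i$, where $R$ is a fixed block-diagonal matrix of planar rotations. The logits are a linear function of a final RMSNorm. There are no biases or tied weights.

Fix a transformer $M$ of either style, with $L$ blocks, $H$ heads of dimension $d/H$, width $d$ and MLP width $h$. Write $p_M$ for its distribution and $\mathbf e_y$ for its token embeddings.

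**Theorem 1 (Context–Gradient Equivalence).** *For every $n\ge2$ and $0<\varepsilon\le1$ there are a Gemma-style transformer with*

$$O(LH\log n)\text{ blocks},\qquad \text{width }O(d+\log n),\qquad \text{MLP width }O(d+h+V+n),$$

*weights $\theta_0$, and a learning rate $\eta>0$ with the following property. Let $C_1,\dots,C_s$ be any nonempty texts, with $s\ge0$, and train all weights by*

$$\theta_r=\theta_{r-1}-\eta\nabla\mathcal L_{C_r}(\theta_{r-1}),\qquad r=1,\dots,s.\tag{1}$$

*Then every text $X$ with $|C_1\cdots C_sX|\le n$ satisfies*

$$\big|\log p_{\theta_s}(X)-\log p_M(X\mid C_1\cdots C_s)\big|\le\varepsilon.\tag{2}$$

*The constants in the size bounds are absolute. For a constant $c$ depending only on $M$, all weights and $1/\eta$ have magnitude at most $(n/\varepsilon)^c$. Inequality (2) remains true if every $\theta_r$ is rounded to $\lceil c\log(n/\varepsilon)\rceil$ binary places.*

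The case $s=0$ says that the twin starts as the same language model as $M$, up to $\varepsilon$. The case $s=1$ answers the existence question of Zhang et al., with a larger network. When the documents are single tokens, only one position is active, so each step is a patch of rank at most one on every matrix.

From now on $N=\max(n/\varepsilon,N_0)$, for a large constant $N_0$ depending on $M$. We write $\mathrm{poly}$ for a quantity bounded by a power of $N$ whose exponent depends only on $M$. All texts considered have total length at most $n$.

### 3.2 Gradient Controllability

Input and output controllability describe what a chosen update can do to the forward pass. We need the reverse: a forward pass that chooses the update. The obstacle is that the error signal of the cross-entropy has mean zero over the labels, so it cannot point the same way for all of them. The start token supplies the compensating direction, because it is never a label.

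**Lemma 1 (Gradient Controllability).** *Let $\ell$ be a vector of logits, let $u_y$ be a real number for each $y\in\Sigma$, and let $K\ge1$. Set*

$$w=\sum_{y\in\Sigma}e^{\ell_y-\ell_\star}(1-e^{-Ku_y}),\qquad \ell'_y=\ell_y-Ku_y,\qquad \ell'_\star=\ell_\star+w-\tfrac12w^2.\tag{3}$$

*Let $p$ and $p'$ be the softmax of $\ell$ and $\ell'$. Then for every $y\in\Sigma$,*

$$-\log p'_y=-\log p_y+Ku_y+\log\big(1+p_\star\chi(w)\big),\tag{4}$$

*where $\chi(w)=e^{w-w^2/2}-1-w$ vanishes to third order at $0$.*

*Proof.* Let $Z$ be the sum of $e^{\ell_y}$ over the whole vocabulary. By the definition of $w$, we have $\sum_{y\in\Sigma}e^{\ell'_y}=Z-e^{\ell_\star}(1+w)$. Adding $e^{\ell'_\star}$ shows that the new normalizer is $Z(1+p_\star\chi(w))$, which gives (4). The last claim follows from $\log(1+w)=w-w^2/2+O(w^3)$. ∎

We call the $u_y$ *potentials*. If they depend on the weights and vanish at the current ones, the prediction is unchanged, while the gradient of the loss for label $y$ gains exactly $K\nabla u_y$.

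**Note.** The term $-w^2/2$ makes the remainder in (4) cubic. This is what keeps errors from growing exponentially over many steps.

### 3.3 Writing to a Single MLP

Fix $B\in[2,N]$, to be chosen last, and put $\psi(g)=(1-g/B)e^g$. This is, very nearly, the shape of $\sigma$ around $-B$.

A *memory layer* has $n$ slots. Slot $j$ consists of trainable vectors $a_j,b_j$ and a trainable scalar $c_j$. It is *fresh* if $(a_j,b_j,c_j)=(0,0,1)$. The layer receives a vector $z$ and the three coefficients of a quadratic polynomial $\gamma$, and returns

$$\sum_{j\in J}\psi\big(\langle a_j,z\rangle+\gamma(j)\big)\,(b_j,c_j).\tag{5}$$

It is used in two modes:

- **Address $j_0\in\{0,\dots,n\}$.** Here $\gamma(j)=-B(j-j_0)^2$ and $J=\{j_0\}$, with $J$ empty if $j_0=0$.
- **Scan.** Here $\gamma\equiv-B$, and $J$ is the set of slots written in earlier steps.

In the program, $J$ is simply prescribed by the history and the position. The actual MLP will sum over all slots, and $\gamma$ will make the extra terms negligible.

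To *write* $(k,v)$ in slot $j$, we address it with $z=k/\psi'(0)$ and form the potential

$$u=1-\psi\big(\langle a_j,k\rangle/\psi'(0)\big)\,\big(c_j+\langle b_j,v\rangle\big).\tag{6}$$

A *tape* is a memory layer with no $a_j$ and no $z$, so addressing a slot returns its content. A *bank* is a pair of memory layers. It *stores* a key $k$ and a value $v$ by writing $((k,1),(v,1))$ in the same slot of both.

**Lemma 2 (Writing and Reading).**

*(a) If slot $j$ is fresh, then (6) vanishes. Its negative gradient is $(k,v,1)$ on that slot and zero elsewhere, even when $k$ and $v$ depend on other slots.*

*(b) If a bank stores the pairs $(k_j,v_j)$, then one scan of each of its layers yields $\sum_j e^{\langle q,k_j\rangle}(v_j,1)$ for any given $q$.*

*Proof.* For (a), differentiate (6) at $(0,0,1)$, using $\psi(0)=1$. The derivatives in $k$ and $v$ are multiples of $a_j$ and $b_j$, so they vanish.

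For (b), scan the two layers with $z=(q,B)$ and $z=(q,B-1)$. The arguments of $\psi$ are $g_j=\langle q,k_j\rangle$ and $g_j-1$. Combine the $b$-parts of the outputs using

$$B\big(e\,\psi(g-1)-\psi(g)\big)=e^g.\tag{7}$$

∎

### 3.4 Extension to Multiple Layers and Documents

A bank is read with a query as input and written with a key as input, so a position cannot do both. We therefore keep two *sides*, and read one while writing the other. The side being written must first catch up on the entries it missed, but a short document may have too few positions to copy a long one.

We resolve this by grouping positions dyadically, in the spirit of Bentley and Saxe (1980). Position $i$ of a document has *level* $\lambda$ if $2^\lambda\le i<2^{\lambda+1}$. A document adds at most $2^\lambda$ entries at level $\lambda$. If it adds any, it has at least $2^\lambda$ positions available for copying.

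The memory consists of:

- For each head of each block, each level $0\le\lambda\le\log_2n$, and each side: a tape, an *append bank* and a *copy bank*.
- For each level and side: a *counter*, shared by all heads. It is the scalar $b_1$ of a tape that is always addressed at slot 1.
- Two *token tapes*, one for each side of level 0.

Let $\mu$ collect these parameters. In the initial state $\bar\mu_0$ all slots are fresh, so all counters are zero.

### 3.5 Algorithm for the Forward Pass

A *program* keeps $D$ real registers at each position. They initially hold the constant 1, the indicator of $\star$, the input embedding, and zeros. Each instruction in Table 1 acts at all positions and adds its result to designated registers. Scratch registers are cleared before use by adding their negatives. Case distinctions are made by multiplying with 0/1 lookups. The logits are linear in the final registers.

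| Instruction | Result | Neurons needed |
|---|---|---|
| Arithmetic | an affine map, or coordinatewise products | $O(D)$ |
| MLP | one MLP of $M$ | $h$ |
| Norm | $x/\sqrt{\nu+\Vert x\Vert^2/d}$ for $x\in\mathbb R^d$ | $O(d)$ |
| Reciprocal | $1/x$ for $x>0$ | $O(1)$ |
| Lookup | a table entry at the integer in $[-n,n]$ nearest to $x$ | $O(n)$ |
| Exponential | a linear combination of at most $2V$ exponentials of affine functions | $O(V)$ |
| Memory | expression (5) | $n$ |
| Attention | one rotary head with queries, keys and values from registers | none |

*Table 1: The instructions. Each becomes one block of the twin.*

**Algorithm 1 (the program at position $i$).**

1. **Control.** Read and round the counters. At level $\lambda$, let $T_\lambda$ be the larger and $T'_\lambda$ the smaller. The side with the larger counter is the *front*, with ties broken in a fixed way. The other side is the *back*. Put $t=\sum_\lambda T_\lambda$. Uniform attention to the indicator of $\star$ gives $1/i$, and hence $i$.

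2. **Tokens.** Read slot $t$ of the front token tape. If $i=1$ and $t>0$, use its content in place of the input embedding. Address slot $t+i$ of the back token tape and keep the output $(b,c)$. For each possible label $y$, this defines the potential $1-c-\langle b,\mathbf e_y\rangle$, which writes $\mathbf e_y$.

3. **Blocks.** Run the blocks of $M$, computing each head as follows. Let $q_i,k_i,v_i$ be its query, key and value, the first two rotated by $R^{t+i}$, which is found by lookup.

   - **Current input.** Attention over positions $j\le i$ gives an output $o_i$. A second call, with the indicator of $\star$ as value, gives the weight $\pi_i$ of position 1. These calls receive the unrotated queries and keys, and their scores are $\langle q_i,k_j\rangle$ because $R^t$ is orthogonal. Uniform attention to $\mathbf 1[j=1]k_j$, multiplied by $i$, gives $k_1$. Compute $Z_i=e^{\langle q_i,k_1\rangle}/\pi_i=\sum_{j\le i}e^{\langle q_i,k_j\rangle}$.
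   - **Copy.** At each level with $T'_\lambda+i\le T_\lambda$, read slot $T'_\lambda+i$ of the front tape. Store that key and value in the same slot of the back copy bank.
   - **Append.** At the level $\lambda$ of $i$, put $(k_i,v_i)$ in slot $T_\lambda+i-2^\lambda+1$ of both the back tape and the back append bank.
   - **Scan.** Scan all front banks of this head with $q_i$, and let $(S_i,Z'_i)$ be the sum of the results. The head outputs $(Z_io_i+S_i)/(Z_i+Z'_i)$.

4. **Counters.** At each level, form the potential $-\Delta\,(\hat t-\operatorname{round}\hat t)$. Here $\hat t$ is the unrounded back counter, and $\Delta\in\{0,1,2\}$ is the number of the two actions Copy and Append that position $i$ performs at that level.

5. **Output.** Let $\ell$ be the logits that $M$ assigns to the final hidden state. Let $u_{i,y}$ be the sum of all potentials formed at this position. Output the logits (3).

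Each memory layer is called once per position: to read if it is in front, and to write if it is at the back. An idle layer gets address 0 and contributes no potential. Tapes are called before the banks that use them.

Both $\ell_y$ and $u_{i,y}$ are affine in $O(d)$ registers, so they need not be stored for every $y$. The program therefore has $O(LH\log n)$ instructions and $D=O(d+\log n)$ registers.

For a text $X$, let $\mathcal L^0_X$ and $\mathcal L^K_X$ be its losses under the logits $\ell$ and $\ell'$, and let $U_X=\sum_iu_{i,x_i}$. Lemma 1 gives

$$\mathcal L^K_X=\mathcal L^0_X+KU_X+\mathcal R_X,\tag{8}$$

where $\mathcal R_X$ is the sum of the cubic remainders. Define the *ideal states* by $\bar\mu_r=\bar\mu_{r-1}-\nabla U_{C_r}(\bar\mu_{r-1})$.

**Lemma 3 (Exact Absorption).** *At $\bar\mu_s$ all potentials vanish, and $\mathcal L^0_X(\bar\mu_s)=-\log p_M(X\mid C_1\cdots C_s)$.*

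*Proof.* Put $C=C_1\cdots C_s$. We prove the following by induction on $s$, dropping the subscript $\lambda$.

1. We have $t=|C|$. Positions $1,\dots,t$ of $\star C$ are partitioned among the levels, and those of a level are numbered as its *entries* $1,\dots,T$. Also $T-T'\le2^\lambda$.
2. On a side with counter $r$, for each $j\le r$, exactly one of the two banks of a head stores in slot $j$ the key and value that $M$ computes at entry $j$. All other bank slots are fresh, as are all tape slots beyond $r$.
3. The front tape holds entries $T'+1,\dots,T$ in the slots with those numbers.
4. Token-tape slots beyond $t$ are fresh. If $t>0$, slot $t$ of the front token tape holds the embedding of the last token of $C$.

These hold initially. Assume them, and run the program on $X$.

By property 4, position $i$ starts from the embedding at position $t+i$ of $\star CX$. By properties 1 and 2 and Lemma 2(b), the scans give the attention numerator and denominator over positions $1,\dots,t$, each counted once. Induction over the blocks shows that position $i$ has the hidden states of position $t+i$ in $M$. This proves the formula for $\mathcal L^0_X$.

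Every write goes to a different fresh slot, and the counters are integers. So all potentials vanish. By Lemma 2(a), subtracting $\nabla U_X$ performs exactly the listed writes and raises each back counter by its number of actions.

It remains to check the four properties after this step. Let $m=|X|\ge1$.

- If $m<2^\lambda$, the level gains no entry and its back counter becomes $\min(T,T'+m)$. The properties persist, and property 3 is vacuous in the case of a tie.
- If $m\ge2^\lambda$, all $T-T'\le2^\lambda$ missing entries are copied, and between $1$ and $2^\lambda$ new entries are appended. The sides swap roles. The new back side lacks exactly the new entries, and the new front tape holds them.

Each position appends at exactly one level, so $t$ grows by $m$. Level 0 is always in the second case, so the token tape just written comes to the front, with $\mathbf e_{x_m}$ in slot $t+m$. Finally, stored keys and values remain correct for every later continuation, because $M$ is causal. ∎

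### 3.6 Training All Weights

Gradient descent follows $\mathcal L^K$ rather than $U$, and a transformer only approximates the program. Two lemmas, proved in the appendices, control these differences.

After $r$ steps, call a coordinate of $\mu$ *sensitive* unless it belongs to a slot that has already been written. In particular, counters are sensitive. Given $\Gamma$ and $K$, call $\mu$ *admissible* if it differs from $\bar\mu_r$ by at most $1/(\Gamma K)$ on sensitive coordinates and by at most $1/\Gamma$ on the others.

**Lemma 4 (Stability).** *There are $\Gamma,K,1/\zeta\le\mathrm{poly}$, independent of $B$ and with $\zeta\le\varepsilon$, for which the following holds. Suppose $\|\mu_0-\bar\mu_0\|_\infty\le\zeta$ and*

$$\big\|\mu_r-\mu_{r-1}+K^{-1}\nabla\mathcal L^K_{C_r}(\mu_{r-1})\big\|_\infty\le\zeta\qquad(1\le r\le s).$$

*Then $\mu_s$ is admissible, and $|\mathcal L^K_X(\mu_s)+\log p_M(X\mid C_1\cdots C_s)|\le\varepsilon/2$.*

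**Lemma 5 (Compilation).** *There are $B\in[2,N]$, numbers $\tau,\rho\in[1/\mathrm{poly},1]$, and a Gemma-style transformer of the size stated in Theorem 1, whose weights split as $(\mu,\xi)$. In each memory layer, $\mu$ consists of the columns of $W_{\rm gate}$ that read $z$ and the entries of $W_{\rm down}/\tau$. Those of these entries that the program ignores start at zero. For some $\xi^*$ with $\|\xi^*\|_\infty\le\mathrm{poly}$, every admissible $\mu$ and every $\xi$ with $\|\xi-\xi^*\|_\infty\le\rho$ satisfy*

$$|\mathcal L_X-\mathcal L_X^K|\le\zeta/2,\qquad\|\nabla_\mu(\mathcal L_X-\mathcal L_X^K)\|_\infty\le\zeta/2,\qquad\|\nabla_\xi\mathcal L_X\|_\infty\le\mathrm{poly}.$$

*Proof of Theorem 1.* A single learning rate must move $\mu$ while leaving $\xi$ almost fixed. The RMSNorm scale and the gating make this possible.

For $\eta\le1/K$, put $G=(\eta K)^{-1/2}\ge1$. Apply two rescalings to each memory layer:

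1. Multiply the pre-norm scale on the registers holding $z$ by $G$, and divide the corresponding columns of $W_{\rm gate}$ and $W_{\rm up}$ by $G$.
2. Multiply $W_{\rm up}$ by $\tau G$, and divide $W_{\rm down}$ by $\tau G$.

Both preserve the function of the network at every value of the weights. The resulting weights are $\theta=S(\mu,\xi)$ for a diagonal matrix $S$. Its diagonal entries equal $1/G$ on $\mu$, and lie in $\{1,G,\tau,\tau G\}$ on $\xi$. Take $\theta_0=S(\bar\mu_0,\xi^*)$.

By the chain rule, (1) is gradient descent in $(\mu,\xi)$ with rate $\eta/S_{kk}^2$ on coordinate $k$. This rate is exactly $1/K$ on $\mu$, and at most $\eta/\tau^2$ on $\xi$.

The bounds of Lemma 5 do not involve $\eta$. We can therefore choose $\eta=1/\mathrm{poly}$ so that, while those bounds apply, each step moves $\xi$ by at most $\rho/(2n)$. Rounding errors in $\theta$ grow by a factor of at most $\max(G,1/\tau)$ in the coordinates $(\mu,\xi)$. With $O(\log N)$ binary places, each rounding error is then at most $\min(\zeta/2,\rho/(2n+2))$.

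Now induct on the steps, of which there are at most $n$. If $\mu_{r-1}$ is admissible and $\xi_{r-1}$ is within $\rho$ of $\xi^*$, Lemma 5 shows that step $r$ satisfies the hypothesis of Lemma 4. Hence $\mu_r$ is admissible, and the accumulated movement of $\xi$ is still at most $\rho$. After $s$ steps, the two lemmas give (2) with error at most $\varepsilon/2+\zeta/2\le\varepsilon$. All weights are at most $\mathrm{poly}$, since $G$ is. ∎

**Corollary 1 (Online Training Replaces Attention).** *There is a network with the bounds of Theorem 1 and no attention sublayers that, trained by one step of (1) per token of any text $C$ with $|C|<n$, satisfies $|\log p_\theta(y)-\log p_M(y\mid C)|\le\varepsilon$ for all $y\in\Sigma$.*

*Proof.* Only position 1 is ever used. There an attention instruction returns its own value, so it can be replaced by an affine instruction. The rest of the proof is unchanged. ∎

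## 4 A General Limit on the Equivalence

Theorem 1 selects special weights, and the resulting steps can be far from the linear regime. This cannot be avoided. Suppose that $\log p_M(y\mid Cy)<\log p_M(y\mid C)-2\varepsilon$ for some $C$ and $y$, as happens when $M$ avoids repeating a token. In any network satisfying (2), the step on the document $y$ after $C$ then raises its own loss. By Taylor's theorem, the Hessian has an eigenvalue above $2/\eta$ somewhere along that step.

We now ask whether the equivalence can hold at every parameter value. We allow any architecture, and any preconditioner in place of the learning rate.

Let $\Theta\subseteq\mathbb R^P$ be nonempty, open and convex, with $P\ge1$. Let $p_\theta(X)\in(0,1]$ be the probability that an autoregressive model assigns to the prefix $X$, and assume it is smooth in $\theta$.

**Definition 1 (Regular Model).** The model is *regular* if $\theta\mapsto p_\theta$ is injective and, at each $\theta$, the gradients $\nabla\log p_\theta(X)$ span $\mathbb R^P$ as $X$ ranges over all texts.

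**Theorem 2 (Rigidity).** *Consider a regular model and a smooth field $Q(\theta)$ of symmetric positive definite matrices. Put $\Phi_C(\theta)=\theta+Q(\theta)\nabla\log p_\theta(C)$. Suppose that for all $\theta$, $C$ and $X$,*

$$\Phi_C(\theta)\in\Theta\qquad\text{and}\qquad p_{\Phi_C(\theta)}(X)=p_\theta(X\mid C).$$

*Then $Q^{-1}=\nabla^2\Psi$ for a strictly convex function $\Psi$. In the coordinates $\omega=\nabla\Psi(\theta)$, the map $\Phi_C$ is translation by a vector $s_C$, and*

$$p_\theta(C)=\exp\big(A(\omega+s_C)-A(\omega)+\kappa_C\big).\tag{9}$$

*Here $A$ is the Legendre transform of $\Psi$, and $s_C$ and $\kappa_C$ are sums of fixed contributions of the tokens of $C$. In particular, $p_\theta(C)$ does not depend on the order of the tokens. Moreover, $Q$ is not constant.*

If the next-token probabilities sum to one over $\Sigma$, de Finetti's theorem (every infinite exchangeable sequence is a mixture of i.i.d. sequences) then applies. The gradient step is Bayes' rule for the mixing law.

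*Proof.* Write $\varphi_C=\log p_\theta(C)$, $F=Q^{-1}$, $\theta'=\Phi_C(\theta)$ and $\mathsf J=D\Phi_C(\theta)$. The hypothesis says that

$$\varphi_{CX}(\theta)=\varphi_C(\theta)+\varphi_X(\theta').\tag{10}$$

**1. Determine the Jacobian.** Both $\Phi_{CX}(\theta)$ and $\Phi_X(\theta')$ represent $p_\theta(\cdot\mid CX)$, so they are equal by injectivity. Substituting the gradient of (10) gives

$$Q(\theta)\mathsf J^\top\nabla\varphi_X(\theta')=Q(\theta')\nabla\varphi_X(\theta').$$

These gradients span $\mathbb R^P$, so

$$\mathsf J=Q(\theta')F(\theta).\tag{11}$$

**2. Show that $F$ is a Hessian.** Differentiating $\nabla\varphi_C=F(\theta)(\theta'-\theta)$ gives

$$\partial_k\partial_j\varphi_C=\sum_i(\partial_kF_{ji})(\theta'-\theta)_i+(F\mathsf J-F)_{jk}.$$

By (11), $F\mathsf J$ is symmetric. So the sum is symmetric in $j$ and $k$. As $C$ varies, the vectors $\theta'-\theta=Q\nabla\varphi_C$ span $\mathbb R^P$, and hence $\partial_kF_{ji}=\partial_jF_{ki}$. Two applications of the Poincaré lemma give $F=\nabla^2\Psi$. Since $F$ is positive definite and $\Theta$ is convex, $\omega=\nabla\Psi$ is injective.

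**3. Integrate.** By (11), the map $\omega\circ\Phi_C$ has derivative $F(\theta')\mathsf J=F(\theta)$. Thus $\omega(\theta')=\omega(\theta)+s_C$ for a constant $s_C$. The identity $\Phi_{CX}=\Phi_X\circ\Phi_C$ gives $s_{CX}=s_C+s_X$.

The function $A(\omega(\theta))=\langle\theta,\omega(\theta)\rangle-\Psi(\theta)$ has gradient $F(\theta)\theta$. The gradient of $A(\omega(\theta'))$ with respect to $\theta$ is $\mathsf J^\top F(\theta')\theta'=F(\theta)\theta'$. The difference is $\nabla\varphi_C$, which proves (9). Equation (10) then gives $\kappa_{CX}=\kappa_C+\kappa_X$.

**4. Exclude a constant preconditioner.** If $Q$ is constant, then $\Phi_C(\theta)=\theta+Qs_C$ and $\nabla\varphi_C=s_C$. By regularity, $s_y\ne0$ for some token $y$. Each application of $\Phi_y$ raises $\varphi_y$ by $s_y^\top Qs_y>0$. Iterating contradicts $\varphi_y\le0$. ∎

**Note.** The hypotheses can be met. Take a mixture $p_\theta=\sum_{i\le k}\theta_ip_i$ of $k\ge2$ distinct i.i.d. laws with full support, with coordinates $\theta_1,\dots,\theta_{k-1}$ and $Q=\operatorname{diag}(\theta)-\theta\theta^\top$. Direct calculation gives $\Phi_C(\theta)_i=\theta_ip_i(C)/p_\theta(C)$, the posterior weight. That Bayes' rule can be written as a natural-gradient step is known (see Khan and Rue, 2023), and Theorem 2 is a converse. Its Hessian structure resembles the one that Li et al. (2022) obtain from commuting gradient flows. Here commutativity is a conclusion rather than an assumption.

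## 5 Conclusion

Every Llama-style or Gemma-style transformer can be rewritten so that training on a text has the same effect as reading it. The update is independent of the query, comes from the ordinary loss, and composes across documents. The mechanism is explicit: the gradient copies the key–value cache into the gate and down projections.

It follows that no behaviour of a transformer under prompting, including sensitivity to order, rules out an equivalent description by gradient descent. If that description must hold exactly throughout a regular parameter space, however, the gradient account of in-context learning reduces to the Bayesian one.

### 5.1 Limitations

- **The twin is constructed.** Theorem 1 does not say that fine-tuning $M$ itself matches prompting, or that meta-learning will find a twin. We report no experiments.
- **The cost is real.** Depth grows by a factor $O(H\log n)$, and the cache is stored without compression. The precision bound concerns the stored weights, with gradients evaluated exactly, and its constant depends on $M$.
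- **The training rule is fixed.** We use one plain step per document on the summed loss, within a finite window. Adaptive optimizers are not covered.
- **Rigidity needs its hypotheses.** Theorem 2 assumes exact equality at all lengths and a regular parametrization. It makes no claim about approximate equality or redundant parameters.

### 5.2 Future Work

It remains open whether a twin can have depth $O(L)$, and whether Theorem 2 has an approximate form. Lemma 1 also suggests an experiment: give a test-time training model an explicit potential, and let meta-learning choose what it writes.

## Appendix A: Stability of the Updates

### A.1 Bounds on the Program

Every sublayer of $M$, and its output map, reads the output of an RMSNorm. Hence all queries, keys, values, hidden states and logits of $M$ are bounded by a constant depending only on $M$. By Lemma 3, a run at an ideal state has these properties:

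- All registers are at most $\mathrm{poly}$.
- Attention scores, exponents, and the arguments of $\psi$ for $j\in J$ are bounded by a constant.
- Reciprocals are taken of numbers at least $1/\mathrm{poly}$.
- Lookups are taken at integers.

Consider the program before (3) is applied, so that $K$ plays no part. Within distance $1/\mathrm{poly}$ of such a run, each instruction has first and second derivatives at most $\mathrm{poly}$ in the registers and in $\mu$.

The same holds for every contiguous segment of the program. Outside the loops over levels, the number of instructions depends only on $M$. The iterations of each such loop do not use one another's results, apart from adding into common sums. All these bounds are uniform in $B\in[2,N]$.

### A.2 Proof of Lemma 4

Assign *heights* to the memory layers. The token tapes have height 0. The tapes and append banks of block $l$ have height $2l-1$, and its copy banks have height $2l$.

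Let $\mu$ differ from an ideal state by at most $\alpha$ on sensitive coordinates and by at most $\beta$ elsewhere. There is a $\Gamma$ with $2\le\Gamma\le\mathrm{poly}$, independent of $K\ge1$ and $B$, such that the following hold whenever $\alpha\le1/(\Gamma K)$ and $\beta\le1/\Gamma$.

**(S1)** The loss $\mathcal L^0$ does not depend on the sensitive coordinates. It is within $\Gamma\beta$ of its ideal value, and $\|\nabla\mathcal L^0\|_\infty\le\Gamma$.

Indeed, counters enter $\ell$ only after rounding, and unwritten slots do not enter it at all. The bounds come from A.1.

**(S2)** The vector $-\nabla U$ equals the intended increment on each counter. On a slot being written, it is within $\Gamma\alpha$ of the triple $(k,v,1)$ computed at $\mu$. On the remaining sensitive coordinates it is zero. On slots written earlier it is at most $\Gamma\alpha$ in magnitude.

This follows by differentiating (6) at a slot within $\alpha$ of $(0,0,1)$. The vectors $k$ and $v$ depend only on slots written earlier, and the counter potentials are locally affine.

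**(S3)** The data being written into a layer differ from their ideal values by at most $\Gamma$ times the largest error in written slots of lower height.

Indeed, token embeddings are constants, the keys and values of block $l$ depend only on the token tapes and the banks of earlier blocks, and copies come from the tapes of the same block.

**(S4)** We have $|Ku_{i,y}|\le1$, $\;|KU+\mathcal R|\le\Gamma K\alpha$, and $\|\nabla\mathcal R\|_\infty\le\Gamma K^3\alpha^2$.

To see this, note that the potentials vanish when the sensitive coordinates are ideal, whatever the written slots contain. So $|u_{i,y}|\le\mathrm{poly}\cdot\alpha$. This gives $|w|\le\mathrm{poly}\cdot K\alpha\le1/2$ and $\|\nabla w\|_\infty\le\mathrm{poly}\cdot K$, with factors independent of $K$. Now use $\chi(w)=O(|w|^3)$ and $\chi'(w)=O(w^2)$.

Choose

$$K=\frac{16n\Gamma^2(2\Gamma)^{2L}}{\varepsilon},\qquad\zeta=\frac1{9n^2\Gamma K^2},\qquad\alpha=3n\zeta,\qquad\beta_g=\frac{4n\Gamma(2\Gamma)^g}{K}\quad(g\ge0),$$

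and set $\beta_{-1}=0$. Then $\Gamma K^2\alpha^2=\zeta$, $\;\alpha\le1/(\Gamma K^2)$, and $\beta_{2L}=\varepsilon/(4\Gamma)$.

We claim that after $r\le n$ steps:

- Sensitive coordinates have error at most $(2r+1)\zeta\le\alpha$.
- Written slots of height $g$ have error at most $\Gamma\beta_{g-1}+4r\Gamma/K\le\beta_g$.

The claim holds for $r=0$, and it implies admissibility. Assume it after $r$ steps. By (8) and (S4), the next update differs from $-\nabla U-K^{-1}\nabla\mathcal L^0$ by at most $2\zeta$ in every coordinate. There are three cases.

1. A coordinate that stays sensitive gains error at most $2\zeta$, by (S1) and (S2).
2. A slot written earlier moves by at most $\Gamma/K+\Gamma\alpha+2\zeta\le4\Gamma/K$.
3. A newly written slot of height $g$ has error at most $\alpha+\Gamma\alpha+2\zeta+\Gamma\beta_{g-1}\le4\Gamma/K+\Gamma\beta_{g-1}$, by (S1)–(S3).

This proves the claim. By Lemma 3, (S1) and (S4), the error in $\mathcal L^K_X$ is at most $\Gamma\beta_{2L}+\Gamma K\alpha\le\varepsilon/4+1/K\le\varepsilon/2$. ∎

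## Appendix B: Compiling the Program into Gemma Blocks

We prove Lemma 5. At an admissible $\mu$ we have $|Ku_{i,y}|\le1$, by (S4). So the bounds of A.1 extend to the whole program, including (3) and the loss. Carry $\mu$ along as part of the state. There is then a number $\mathsf A\le\mathrm{poly}$, independent of $B$, that bounds the first and second derivatives of every segment within distance $1/\mathsf A$ of the run at $\mu$.

### B.1 Propagation of Errors

Suppose that each of the $I$ stages of the program is replaced by a map whose value and derivative differ from it by at most $\delta$ on these neighbourhoods. Take $\delta$ to be a sufficiently small inverse polynomial.

Replacing the stages one at a time shows, by induction, that every intermediate state moves by at most $I\mathsf A\delta$. Each stage's Jacobian therefore changes by at most $\delta'=\delta+I\mathsf A^2\delta$.

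Now expand the product of the perturbed Jacobians. Every consecutive product of unperturbed ones has norm at most $\mathsf A$. So the total derivative changes by at most

$$\mathsf A\big((1+\mathsf A\delta')^I-1\big)\le2I\mathsf A^2\delta'.$$

Thus some $\delta=1/\mathrm{poly}$, independent of $B$, gives the first two bounds of Lemma 5. It remains to realize each instruction to this accuracy with polynomially bounded weights.

### B.2 The Instructions

First ignore the normalizations. The constant register supplies biases. Attention and MLP instructions are then exact. The twin uses the head dimension and rotation of $M$, with $D$ padded to a multiple of the head dimension.

**Arithmetic.** The identity $\sigma(a)b-\sigma(-a)b=ab$ gives products exactly, and taking $b=1$ gives affine maps.

**Lookup.** Interpolate the table by a piecewise linear function that is constant within $1/3$ of each integer. This is a constant plus a combination of $O(n)$ ReLUs. Replace $\operatorname{ReLU}(x)$ by $\sigma(\Lambda x)/\Lambda$. Within $1/4$ of the integers, the error in value and derivative is at most $\mathrm{poly}/\Lambda$.

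**Memory and exponential.** Put

$$\tilde\psi(g)=\frac{\sigma(g-B)}{\sigma(-B)}=\psi(g)\,\frac{1+e^{-B}}{1+e^{g-B}}.$$

Give neuron $j$ the gate input $\langle a_j,z\rangle+\gamma(j)-B$, the constant up input $1/\sigma(-B)$, and the down column $(b_j,c_j)$. This computes (5) with $\tilde\psi$ in place of $\psi$, summed over all $j$.

For $j\in J$ the argument is bounded, so $\tilde\psi-\psi$ and its derivative are $O(e^{-B})$.

For $j\notin J$ the argument is at most $O(1)-B$. In address mode this holds because $a_j$ and $z$ are bounded and $\gamma(j)\le O(1)-B$. In scan mode it holds because an unwritten $a_j$ is within $1/\mathrm{poly}$ of zero. At such arguments, $\tilde\psi$ and its derivative are $O(e^{-B})$.

The total error is therefore $\mathrm{poly}\cdot e^{-B}$. Exponentials follow from (7) with the same bound. Some $B=O(\log N)$ suffices, and it satisfies $B\le N$ once $N_0$ is large. The weight $1/\sigma(-B)$ is at most $\mathrm{poly}$ in magnitude.

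### B.3 The Normalizations

Represent the registers $x$ by the residual vector $\tau x$, and define

$$\mathcal S(x)=\frac{x}{\sqrt{1+\tau^2\|x\|^2/(\nu D)}}.$$

A pre-norm or final norm with scale $\sqrt\nu/\tau$ returns $\mathcal S(x)$.

For the instructions of B.2, multiply the sublayer's output matrix by $\tau$. Give its post-norm the scale $\sqrt\nu$ on the designated registers and zero elsewhere. A result $y$ is then added to those registers as $\mathcal S(y)$. On polynomially bounded sets, $\mathcal S$ differs from the identity by $\tau^2\cdot\mathrm{poly}$ in value and derivative. The zero scales also mask the rows of $W_{\rm down}$ that the program ignores.

The last two instructions use the post-norm itself.

**Norm.** Let the MLP output $\sqrt{D/d}\,x$ in $d$ coordinates, and use the post-norm scale $\tau\sqrt{d/D}$. This adds $x/\sqrt{\nu+\|x\|^2/d}$ to the registers.

**Reciprocal.** Let the MLP output $(\Lambda^2x,\Lambda,0,\dots,0)$. Use the scale $\tau\Lambda/\sqrt D$ on the second coordinate and zero elsewhere. This adds $(x^2+\Lambda^{-2}+\nu D\Lambda^{-4})^{-1/2}$. For $x\ge1/\mathrm{poly}$, that is within $\mathrm{poly}/\Lambda$ of $1/x$ in value and derivative.

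Choose $B$ and $\Lambda\le\mathrm{poly}$ first, and then $\tau=1/\mathrm{poly}$, so that every stage has error at most $\delta/2$. Give each instruction its own block, and set all unused weights to zero. This defines $\xi^*$, and Table 1 gives the size bounds.

### B.4 Perturbing the Remaining Weights

Since $\nu>0$, RMSNorm has polynomially bounded derivatives of the first two orders, as do $\sigma$ and softmax. Each sublayer, the embedding and the output map therefore have first and second derivatives at most $\mathrm{poly}$, jointly in their inputs and weights.

Moving $\xi$ by a small enough $\rho=1/\mathrm{poly}$ thus adds at most $\delta/2$ to the error of each stage, and B.1 still applies. Finally, the derivative of the loss in a weight is the derivative of that weight's stage multiplied by the Jacobian of the remaining segment. By B.1 both are at most $\mathrm{poly}$, which gives the third bound of Lemma 5. ∎

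**Note (GELU).** Suppose both networks use $\sigma(x)=x\,\mathbb P(\mathcal N(0,1)\le x)$. The arithmetic identity and the ReLU limit still hold. As $\Lambda\to\infty$, the ratio $\sigma(g/\Lambda-\Lambda)/\sigma(-\Lambda)$ converges to $e^g$ together with its derivative, uniformly on bounded sets. Use this neuron, take $\psi=\exp$, let a bank be a single memory layer, and choose $\Lambda$ after $B$. The same proof gives (2) with the same size bounds, but without the polynomial bounds on the weights, learning rate and precision.
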